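# On the Limits of Subpixel Accuracy in Total Variation Reconstruction from Pixel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitzpatrick and Keeling made piecewise constant approximation consistent by passing to an anisotropic total variation, and they asked what the loss of rotation invariance costs. We study this question for a smooth, positively curved convex shape. The shape is reconstructed from exact averages over pixels of side $h$, using an $L^1$ residual and a sufficiently small total variation penalty. The anisotropic problem always has a minimizer with error at least of order $h$. For the isotropic penalty and the interferometry operator, every minimizer has error $O(h^2)$. For the isotropic penalty and direct observations, the root mean square displacement of the edge is $O(h^{5/2})$ for most positions of the grid. The exponent $5/2$ cannot be improved: for a disc and most positions of the grid, every minimizer obeys a matching lower bound.

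## 1 Introduction and Motivation

Let $TV_p(u)$ be the total variation formed with the $\ell_p$ norm of the gradient. Fitzpatrick and Keeling [10] showed that piecewise constant functions on Cartesian grids approximate $TV_1$ rather than the rotation invariant $TV_2$; see also [4]. They adopted $TV_1$ and proved convergence, without a rate, for an inverse problem in interferometry. They left open what effect this choice has on the reconstruction.

We show that it can cost orders of accuracy. We also determine, for direct observations, the best order to which $TV_2$ can locate smooth convex edges.

### 1.1 The Basic Problem

Let $F=(0,1)^2$ be divided into square pixels of side $h=1/N$. A *pixel function* is a function that is constant on each pixel, and $\Pi$ denotes averaging over pixels. The observation operator $\Phi$ is either the identity or the interferometry (Abel) operator of [10],

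$$\Phi u(x,y)=\int_y^1\frac{u(x,r)}{\sqrt{r^2-y^2}}\,r\,dr. \tag{1.1}$$

Fix an open convex set $E_0$, compactly contained in $F$, whose boundary is $C^\infty$ and has positive curvature. The true image is

$$f=\chi_E,\qquad E=E_0+h\tau,\qquad \tau\in[0,1)^2,$$

where $\tau$ records the position of the shape relative to the grid. We minimize

$$J_p(u)=\|\Pi\Phi(u-f)\|_1+\mu\,TV_p(u),\qquad p=1,2,$$

over all of $BV(F)$. Minimizers exist by Poincaré's inequality, compactness and lower semicontinuity, as in [10]. They need not be unique.

Let $d$ be the distance to the edge $\Gamma=\partial E$. We measure the error by $\|u-f\|_1$ and by the *edge width*

$$W(u)=\Big(\int_F|u-f|\,d\Big)^{1/2}.$$

If $0\le u\le1$ and the level lines of $u$ are small normal graphs over $\Gamma$, then $W(u)$ is comparable to their root mean square distance from $\Gamma$. It therefore registers both misplacement and smearing of a shock.

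### 1.2 Summary of Results

For small $h$ and all $\mu\in(0,\mu_0]$, with $\mu_0$ independent of $h$, we prove the following.

* For either operator, both errors are at least $ch$ for every pixel function, and also for some minimizer of $J_1$ (Proposition 3.1).
* For the operator (1.1) and every $\tau$, both errors are at most $Ch^2$ for every minimizer of $J_2$ (Theorem 3.1).
* For $\Phi=I$ and all $\tau$ outside a set of prescribed measure $\varepsilon$, both errors are at most $Ch^{5/2}$ for every minimizer of $J_2$ (Theorem 4.1).
* In the last situation, if $E_0$ is a disc, every minimizer of $J_2$ satisfies $W(u)\ge ch^{5/2}$ and $\|u-f\|_1\ge ch^3$ (Theorem 4.2).

In the last two statements the constants depend on $\varepsilon$, and the exceptional set depends on $h$.

The following balance motivates the proofs in Section 4. Split the edge of a disc into two edges of half height, displaced by about $\pm\omega$. At fixed mass this saves variation of order $\omega^2$. It also disturbs the pixel values, and restoring them near a grid vertex at distance $d$ from $\Gamma$ costs about $\omega^4/(hd^2)$. The nearest vertices typically have $d\approx h^2$, so the two effects balance at $\omega\approx h^{5/2}$.

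### 1.3 Earlier Work

For $\Phi=I$ our problem is total variation zooming [14]. The only general rate we know of in the literature is first order in $L^1$, which follows from Poincaré's inequality on each pixel. The closest work is that of Fatemi, Amini, Baboulaz and Vetterli [9]. They give a condition under which the constrained problem has a two-valued solution.

Cohen, Mula and Somacal [7] recover smooth interfaces from cell averages to arbitrarily high order by fitting curves locally. Our lower bound is therefore a limitation of the total variation and not of the data. De Castro, Duval and Petit [8] prove stability of shapes under a nondegenerate source condition. They assume $C^1$ measurement kernels, which excludes pixels. Exact recovery with the anisotropic variation is studied in [11], and stability of Abel inversion in $BV$ in [16].

We borrow several ideas. A small fixed $\mu$ causes no bias with an $L^1$ residual [3], [5]. Regularity theory reduces inequalities for sets to inequalities for graphs [1], [6]. Lattice points in a randomly shifted set can be counted by Parseval's identity [12]. Spline equations are diagonally dominant [2]. The new ingredients are the use of grid vertices to hold the edge in place, the estimate for short spline intervals in Lemma 4.3, and the example in Proposition 4.1.

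Throughout, $h$ is sufficiently small, and the positive constants $c,C$ do not depend on $h$, $\tau$ or $\mu$.

## 2 Error Estimates for Minimal Residual Problems

### 2.1 A Calibration of the Edge

Parametrize $\Gamma$ by arclength as $\gamma(s)$, $s\in\mathbb R/L\mathbb Z$, with outer normal $\nu$ and curvature $\kappa$. The coordinates $X(s,t)=\gamma(s)+t\nu(s)$ have area element $(1+\kappa t)\,ds\,dt$. Fix a small $t_0\le1/16$ such that $t_0\kappa\le1/2$ and the *collar* $|t|\le t_0$ is embedded in $F$.

For a Lipschitz function $\psi$ with $|\psi|\le t_0$, let $E_\psi$ be the region bounded by $s\mapsto X(s,\psi(s))$, and put $f_\psi=\chi_{E_\psi}$. Write $P(A)=TV_2(\chi_A)$. Expanding the length element $((1+\kappa\psi)^2+\psi'^2)^{1/2}$ gives

$$-\int\psi'^4\le P(E_\psi)-P(E)-\int\kappa\psi-\int\frac{\psi'^2}{2(1+\kappa\psi)}\le0. \tag{2.1}$$

Choose a smooth periodic $\beta$ with $|\beta|\le1$ and with $\beta'=2+\kappa^2$ at the two points where $\Gamma$ has a vertical tangent. Let $z$ be the field $(1-t^2)\nu+t\beta\gamma'$, multiplied by a cutoff in $t$ that equals one near $0$ and is supported in $(-t_0,t_0)$. Then $|z|^2\le1-t^2/2$ in the collar. Put $Q=\nabla\cdot z$. Near $\Gamma$,

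$$Q=-2t+\frac{\kappa(1-t^2)+t\beta'}{1+\kappa t}.$$

Thus $Q=\kappa$ on $\Gamma$, and $Q_x=0$ at the two points with vertical tangent.

For $q\in L^\infty(F)$ define

$$G_q(A)=P(A)-\int_Aq.$$

By the divergence theorem, $G_Q(A)=\frac12\int_{F\cap\partial^*A}(1-|z|^2+|z-\nu_A|^2)$. Hence $G_Q\ge0$, with equality only for $\emptyset$, $E$ and $F$. The same formula gives

$$G_Q(E_\psi)\ge c\|\psi\|_{H^1}^2\qquad\text{if }\|\psi\|_{C^1}\le t_0. \tag{2.2}$$

### 2.2 Reduction to Graphs

Call a set $A$ *near* if $|A\triangle E|\le r_0:=\frac13\min(|E|,|F\setminus E|)$.

We use a standard consequence of the regularity theory for almost minimal boundaries; see [13, Chapters 21 and 26] and [1], [6]. Suppose that $A_n\to E_0$ in measure, and that $P(A_n)\le P(A')+K|A_n\triangle A'|$ whenever $|A_n\triangle A'|$ is below a fixed positive threshold. Then, in any open $U$ with $E_0\Subset U\Subset F$, the boundary of $A_n$ is for large $n$ a normal graph over $\partial E_0$ whose $C^1$ norm tends to zero.

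**Lemma 2.1** Given $K,\varepsilon_0>0$, there is $\eta>0$ such that the following hold whenever $h\le\eta$, $\|q\|_\infty\le K$ and $\|q-Q\|_1\le\eta$.

(i) The minimum of $G_q$ over near sets is attained at some $E_\psi$ with $\|\psi\|_{C^1}\le\varepsilon_0$.

(ii) If $\int q=0$ and $A$ is not near, then $G_q(A)\ge\eta\min(|A|,|F\setminus A|)$.

*Proof.* (i) Take any sequence of such data with $\eta\to0$, and let $A_n$ be minimizers. Comparison with $E$ shows that every limit point is a zero of the limiting functional $G_Q$. It is neither $\emptyset$ nor $F$, so $A_n\to E_0$. The constraint is therefore inactive for perturbations of area at most $r_0/2$, and the regularity theorem applies.

The part $A'=A_n\setminus U$ is separated from the rest, and its area tends to zero. By the relative isoperimetric inequality, removing it lowers $G_q$ by at least $c|A'|^{1/2}-K|A'|$. Hence it is null for large $n$. Since $h\tau\to0$, the boundary is also a $C^1$-small graph over $\Gamma$.

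(ii) Let $a=\min(|A|,|F\setminus A|)$. Then $G_q(A)\ge ca^{1/2}-Ka\ge a$ for $a\le a_0(K)$. On sets that are not near and have $a\ge a_0$, compactness gives $G_Q\ge c$, uniformly for small $h$. On these sets $G_q\ge c-\eta$. ∎

We next approximate smooth functions by functions that the data can test. Given $g\in C_c^\infty(F)$, there is a smooth $w$ with $\Phi^*w=g$. For (1.1), Abel's inversion formula reads

$$\Phi^*w(x,r)=\int_0^r\frac{r\,w(x,y)}{\sqrt{r^2-y^2}}\,dy,\qquad w(x,y)=\frac2\pi\int_0^{\pi/2}g_r(x,y\sin\theta)\sin\theta\,d\theta,$$

and this $w$ vanishes near $y=0$. Put $Tg=\Phi^*\Pi w$, so that $\|Tg-g\|_\infty\le Ch$.

Fix $g_1,g_2\in C_c^\infty(F)$ with integral one, supported away from the collar, inside and outside $E$ respectively. Set $b_j=Tg_j$ and

$$D(A)=\int_{A\triangle E}d+\sum_{j=1}^2\Big|\int b_j(\chi_A-f)\Big|.$$

Both of our upper bounds come from verifying the following conditions.

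**(A1)** $q=\Phi^*w$ for a pixel function $w$ with $\|w\|_\infty\le C$, and $\|q-Q\|_1\le Ch$.

**(A2)** The set $\tilde E$ satisfies $\Pi\Phi\chi_{\tilde E}=\Pi\Phi f$ and $|P(\tilde E)-P(E)|\le Ch$.

**(A3)** For a fixed $\varepsilon_0>0$ and some $\delta=\delta(h)\le1$,

$$G_q(E_\psi)-G_q(\tilde E)\ge cD(E_\psi)-C\delta^2\qquad\text{whenever }\|\psi\|_{C^1}\le\varepsilon_0.$$

**Proposition 2.1** Assume **(A1-3)**. There is $\mu_0>0$, independent of $h$, such that for $0<\mu\le\mu_0$ every minimizer $u$ of $J_2$ satisfies $W(u)+\|u-f\|_1\le C\delta$.

*Proof.* The vectors $(\int b_j,\int b_jf)$ tend to $(1,1)$ and $(1,0)$. By adding $O(h)$ multiples of $b_1,b_2$ to $q$, we can therefore arrange that

$$\int q=0,\qquad G_q(\tilde E)=0. \tag{2.3}$$

This changes the left side of **(A3)** by at most $ChD(E_\psi)$, so the hypotheses persist.

Let $\bar d$ be the signed distance to $\Gamma$, positive outside $E$. Then $\int_{A\triangle E}d=\int\bar d\,(\chi_A-f)$. Apply Lemma 2.1(i) to the four functions $q+c_0(\bar d\pm b_1\pm b_2)$, with $c_0$ small and fixed. It shows that $G_q-c_0D$ attains its minimum over near sets at a graph covered by **(A3)**. Hence

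$$G_q(A)\ge c_0D(A)-C\delta^2\qquad\text{for all near }A. \tag{2.4}$$

Let $\rho=\|\Pi\Phi(u-f)\|_1$ and $A_\lambda=\{u>\lambda\}$. Minimality and (2.3) give

$$\rho/\mu+TV_2(u)\le P(\tilde E)=\int qf\le\int qu+C\rho.$$

For small $\mu_0$, the coarea formula turns this into $\rho+\int_{\mathbb R}G_q(A_\lambda)\,d\lambda\le0$.

The set $\mathcal N$ of levels at which $A_\lambda$ is near has bounded measure, because near sets have perimeter at least $c$. By (2.4) and Lemma 2.1(ii),

$$\rho+\int_{\mathcal N}D(A_\lambda)\,d\lambda+\int_{\mathbb R\setminus\mathcal N}\min(|A_\lambda|,|F\setminus A_\lambda|)\,d\lambda\le C\delta^2.$$

Let $A_\lambda^*=E$ for $\lambda\in\mathcal N$. For other $\lambda$, let it be whichever of $\emptyset,F$ is closer to $A_\lambda$. Then $u-f=c_1+c_2f+u_1$, with real constants $c_1,c_2$ and $u_1=\int(\chi_{A_\lambda}-\chi_{A_\lambda^*})\,d\lambda$.

The last display bounds $\int|u_1|d$ and $|\int b_ju_1|$ by $C\delta^2$. Since $|A\triangle E|^2\le C\int_{A\triangle E}d$, it also gives $\|u_1\|_1\le C\delta$. Finally, $|\int b_j(u-f)|\le C\rho$ for $j=1,2$, which forces $|c_1|+|c_2|\le C\delta^2$. ∎

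## 3 The Two Penalties in Interferometry

### 3.1 The Anisotropic Penalty

**Proposition 3.1** Let $\Phi$ be either operator, and let $\mu>0$. If $u$ is independent of $x$ within each column of pixels, then $\|u-f\|_1\ge ch$ and $W(u)\ge ch$. Some minimizer of $J_1$ has this form.

*Proof.* Fix a closed arc of $\Gamma$ with no horizontal or vertical tangent. For a set of heights $r$ of measure at least $c$, the arc passes height $r$ in the middle half of a column. At such a height, $f$ takes the values $0$ and $1$ on the two outer eighths of that column, and $d\ge ch$ there. Both bounds follow from $|u|+|u-1|\ge1$.

Averaging in $x$ within columns commutes with $\Phi$, so it preserves the residual. It does not increase $|D_ru|(F)$, by Jensen's inequality. The jumps it leaves in the $x$ direction have total size at most $h^{-1}\int|u(x+h,r)-u(x,r)|\le|D_xu|(F)$. It therefore maps minimizers of $J_1$ to minimizers. ∎

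### 3.2 The Isotropic Penalty

The error $g-Tg$ is only of order $h$, but it oscillates along the edge.

**Lemma 3.1** Let $\Phi$ be given by (1.1), and let $g$ be one of $Q,g_1,g_2$. If $\|\psi\|_{C^1}\le t_0$, then

$$\Big|\int(g-Tg)(f_\psi-f)\Big|\le Ch^2\|\psi\|_{H^1}+Ch\|\psi\|_{H^1}^2.$$

*Proof.* Let $\sigma(t)=t-\lfloor t\rfloor-\frac12$. Taylor expansion gives $w-\Pi w=h\sigma(x/h)w_x+h\sigma(y/h)w_y+O(h^2)$. Therefore

$$g-Tg=h\sigma(x/h)g_x+Z_r+O(h^2),\qquad Z=h\int_0^r\sigma(y/h)\,w_y\sqrt{r^2-y^2}\,dy.$$

We have

$$|Z_r|\le Ch^{3/2},\qquad|Z|+|Z_x|\le Ch^{5/2}.$$

To see this, estimate the part $y>r-h$ of each integral directly. On the rest, integrate by parts with periodic primitives of $\sigma$, once for $Z_r$ and twice for $Z$ and $Z_x$. No boundary term arises at $y=0$, since $w$ vanishes there.

For $0\le s\le L$ put

$$H(s,t)=\int_0^s(g-Tg)(X(s',t))\,(1+\kappa t)\,ds'.$$

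We claim that $|H|\le C(h^2+h|t|)$. Fix $t$ and write $X=(x(s),r(s))$, so that $(x',r')=(1+\kappa t)(\gamma_1',\gamma_2')$. Each of $\gamma_1',\gamma_2'$ has two simple zeros.

Since $g_x(\gamma)$ vanishes at the zeros of $\gamma_1'$, we have $g_x(X)=a(s)\gamma_1'+O(|t|)$ with $a$ smooth. The first term of $g-Tg$ thus contributes $\int h\sigma(x/h)x'a\,ds+O(h|t|)$. This integral is $O(h^2)$ by parts.

Within $h^{1/2}$ of the zeros of $\gamma_2'$, the term $Z_r$ contributes $O(h^2)$. Elsewhere,

$$(1+\kappa t)Z_r=\frac1{\gamma_2'}\Big(\frac{d}{ds}Z(X)-Z_xx'\Big).$$

There $1/\gamma_2'$ has supremum and variation $O(h^{-1/2})$, so integration by parts again gives $O(h^2)$. This proves the claim.

The function $H$ is continuous, and Lipschitz in $s$. The integral in the lemma equals

$$\int_0^L\!\int_0^{\psi(s)}H_s\,dt\,ds=\int_0^{\psi(0)}H(L,t)\,dt-\int_0^LH(s,\psi(s))\psi'(s)\,ds,$$

and the estimate follows. ∎

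**Theorem 3.1** Let $\Phi$ be given by (1.1). There are $h_0,\mu_0,C>0$ such that for $h\le h_0$, $0<\mu\le\mu_0$ and all $\tau$, every minimizer $u$ of $J_2$ satisfies

$$W(u)+\|u-f\|_1\le Ch^2.$$

*Proof.* Take $q=TQ$ and $\tilde E=E$, so that **(A1-2)** hold. By (2.2) and Lemma 3.1,

$$G_q(E_\psi)-G_q(E)\ge c\|\psi\|_{H^1}^2-Ch^4,\qquad D(E_\psi)\le C\|\psi\|_{H^1}^2+Ch^4.$$

Thus **(A3)** holds with $\delta=h^2$. ∎

## 4 The Sharp Rate for Direct Observations

In this section $\Phi=I$, and probabilities refer to the uniform distribution of $\tau$.

### 4.1 Typical Positions of the Grid

Call a closed arc of $\partial E_0$ *oblique* if it has no horizontal or vertical tangent. For constants $B,B'\ge1$ and a fixed finite family of oblique arcs, consider the following conditions.

**(B1)** Each horizontal or vertical tangent line of $\Gamma$ is at least $h/B$ away from every parallel grid line.

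**(B2)** $\sum_vd(v)^{-2}\le Bh^{-4}$, where $v$ runs over the grid vertices in the collar.

**(B3)** Within distance $B'h^2$ of each arc of the family, translated by $h\tau$, there is a vertex inside $E$ and a vertex outside $E$.

**Lemma 4.1** Conditions **(B1-2)** fail with probability at most $CB^{-1/2}$. If $B'h\le1$, then **(B3)** fails with probability at most $C/B'$, where $C$ depends on the arcs.

*Proof.* Condition **(B1)** fails with probability at most $8/B$. For $\phi\ge0$, the expectation of $\sum_v\phi(d(v))$ is at most $Ch^{-2}\int_0^{t_0}\phi$. Hence a vertex with $d(v)<ah^2$ exists with probability at most $Ca$. The other vertices contribute at most $Ch^{-4}/a$ to the expected sum in **(B2)**. Take $a=B^{-1/2}$ and use Markov's inequality.

For **(B3)**, magnify an arc by $1/h$. It becomes the graph of a function $\phi$ over an interval $I$, with $|I|\asymp1/h$, $|\phi'|\le C_1$ and $|\phi''|\asymp h$. Let $S$ be the strip of vertical thickness $B'h$ immediately above or below the graph. The number of integer points in $S+\tau$ has mean $|S|\asymp B'$. By Parseval's identity its variance is

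$$\sum_{k\in\mathbb Z^2\setminus\{0\}}|\hat\chi_{[0,B'h]}(k_2)|^2\,\Big|\int_Ie^{-2\pi i(k_1x+k_2\phi(x))}dx\Big|^2.$$

Van der Corput's lemma [15, Chapter VIII] bounds such an integral by $C/\lambda$ if the phase has a monotone derivative of modulus at least $\lambda$. It gives $C\lambda^{-1/2}$ if the second derivative has modulus at least $\lambda$. Our integral is therefore at most $C/|k_1|$ when $|k_1|>2C_1|k_2|$, and at most $C(h|k_2|)^{-1/2}$ otherwise.

For each $k_2$, the squared integrals thus sum to at most $C/h$. Since $\sum_{k_2}|\hat\chi_{[0,B'h]}(k_2)|^2=B'h$, the variance is at most $CB'$. Chebyshev's inequality completes the proof. ∎

From now on we assume **(B1-2)**, and constants may depend on $B$. Let $s_i$ be the *knots*, the parameters at which $\Gamma$ crosses grid lines, in cyclic order. Let $\alpha_i$ be the sine of the crossing angle at $s_i$, and put

$$I_i=[s_i,s_{i+1}],\qquad\ell_i=|I_i|,\qquad a_i=\min(\alpha_i,\alpha_{i+1}),\qquad d_i=a_i\ell_i.$$

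Let $\Omega_i$ be the pixel containing $\gamma(I_i)$. There are $O(1/h)$ knots, and $\ell_i\le2h$.

Since the curvature is positive, $\alpha_i^2$ is comparable to the distance from the grid line to the nearer parallel tangent. By **(B1)**,

$$\alpha_i\ge ch^{1/2},\qquad\sum\alpha_i^{-1}\le C/h. \tag{4.1}$$

Likewise, the two knots on one grid line are at least $ch^{1/2}$ apart. It follows that the pixels $\Omega_i$ are distinct. Among three consecutive knots, two lie on lines of the same direction, so

$$\ell_{i-1}+\ell_i\ge h. \tag{4.2}$$

Call $I_i$ *short* if $\ell_i<h$. The ends of a short interval lie on perpendicular grid lines.

For any $I_i$, consider the end with crossing sine $a_i$. The grid line through it contains a corner $v$ of $\Omega_i$ within distance $\ell_i$ of that end. Then $d(v)\le a_i\ell_i+C\ell_i^2\le2d_i$. Each vertex belongs to four pixels, so **(B2)** and the Cauchy–Schwarz inequality give

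$$\ell_i\ge d_i\ge ch^2,\quad\sum d_i^{-1}\le Ch^{-5/2},\quad\sum d_i^{-2}\le Ch^{-4},\quad\sum d_i^{-3}\le Ch^{-6}. \tag{4.3}$$

### 4.2 Curves with Prescribed Pixel Values

Let $t_1=ch^2$ with $c$ small. For $|t|\le t_1$, the convex curve $X(\cdot,t)$ meets the same grid lines as $\Gamma$, each twice. By (4.1) and the implicit function theorem, its knots satisfy $|s_i'(t)|\le2/\alpha_i$ and $|s_i''(t)|\le C/\alpha_i^3$. By (4.3), they move by at most $\frac18\min(\ell_{i-1},\ell_i)$. Within $|t|\le t_1$, the pixel $\Omega_i$ is therefore given by $s_i(t)<s<s_{i+1}(t)$, and no other pixels are met.

Put $M_i(\psi)=\int_{\Omega_i}(f_\psi-f)$. For $|\psi|\le t_1$ we obtain

$$M_i(\psi)=\int_{I_i}\psi+O(\|\psi\|_\infty^2/a_i). \tag{4.4}$$

If, in addition, $\psi$ has the constant value $t$ within distance $\ell_i/4$ of $I_i$, then

$$M_i(\psi)=\ell_it+\beta_it^2+O(|t|^3/a_i^3), \tag{4.5}$$

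where $\beta_i$ is independent of $t$ and $|\beta_i|\le C/a_i$.

**Lemma 4.2** Let $\psi^+,\psi^-$ be Lipschitz functions, possibly equal, with $|\psi^\pm|\le t_1/2$. Suppose that $M_i=\frac12(M_i(\psi^+)+M_i(\psi^-))$ satisfies $|M_i|\le Ch^3\ell_i$ for every $i$. Then there is a Lipschitz function $\zeta$ with

$$\tfrac12\Pi(f_{\psi^++\zeta}+f_{\psi^-+\zeta})=\Pi f,\qquad|\zeta|\le Ch^3,\qquad\|\zeta'\|_2^2\le C\sum M_i^2/\ell_i^3.$$

Indices for which $|M_i|\le Ch^6/a_i$ satisfy the hypothesis, and together they contribute $O(h^6)$ to the last sum.

*Proof.* Add to both functions a tent supported on the middle half of $I_i$. This affects only the pixel $\Omega_i$. The derivative of $M_i$ with respect to the height of the tent is comparable to $\ell_i$. A height of modulus at most $C|M_i|/\ell_i$ therefore makes $M_i$ vanish. Let $\zeta$ be the sum of these tents.

The last assertion follows from (4.3), since $h^6/d_i\le Ch^4$ and $h^{12}\sum d_i^{-3}\le Ch^6$. ∎

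A pixel function can match only a piecewise constant curvature. The next lemma provides a displacement of $\Gamma$ that compensates for this. Its bound on short intervals is what makes the exponent $5/2$ reachable for shapes other than discs.

**Lemma 4.3** There are a periodic $C^1$ function $\psi_0$ and constants $k_i$ such that, on each $I_i$,

$$\psi_0''=\kappa-k_i,\qquad\int_{I_i}\psi_0=0,\qquad|\kappa-k_i|\le C\big(h+h^{5/2}/\ell_i\big).$$

Moreover, $|\psi_0'|\le Ch^2$ and $|\psi_0|\le Ch^3$.

*Proof.* Let $\bar\kappa_i$ be the mean of $\kappa$ on $I_i$. On $I_i$ put

$$e(s)=\int_{s_i}^s(\kappa-\bar\kappa_i)=-\tfrac12\kappa'(s_i)(s-s_i)(s_{i+1}-s)+O(h^3).$$

Let $\phi_i$ be the hat functions on the knots. We require $\psi_0'=e+\sum y_i\phi_i$ to be orthogonal to every $\phi_i$. With $\theta_i=\ell_{i-1}/(\ell_{i-1}+\ell_i)$, this means

$$\theta_iy_{i-1}+2y_i+(1-\theta_i)y_{i+1}=\tfrac14\kappa'(s_i)(\ell_{i-1}^2-\ell_{i-1}\ell_i+\ell_i^2)+O(h^3). \tag{4.6}$$

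The system is diagonally dominant, so it has a solution with $|y_i|\le Ch^2$.

Since $\sum\phi_i=1$, the primitive $\psi_0$ is periodic. The relations $\int\psi_0\phi_i'=0$ say that its means on all the $I_i$ agree, and we normalize them to zero. The bounds on $\psi_0'$ and $\psi_0$ follow.

Since $k_i=\bar\kappa_i-(y_{i+1}-y_i)/\ell_i$, it remains to treat a short interval, say $I_0$. We must prove that

$$|y_1-y_0|\le Ch\vartheta,\qquad\vartheta=\ell_0+h^{3/2}. \tag{4.7}$$

We first show that the knots are nearly symmetric about $I_0$. Put $R=h^{5/6}$. For each of the two directions of grid lines, exactly one end $s_*$ of $I_0$ lies on a line of that direction. Let $\alpha_*$ be its crossing sine, and let $U(\sigma)$ be the signed distance of $\gamma(s_*+\sigma)$ from that line. The knots of this direction are the solutions of $U\in h\mathbb Z$.

By (4.1), $\alpha_*/2\le|U'|\le2\alpha_*$ for $|\sigma|\le3R$. Suppose that $U(\sigma)=kh$ with $k\ne0$ and $|\sigma|\le2R$. Then $\alpha_*\ge h/(4R)$ and $U(-\sigma)=-kh+O(R^2)$. Hence the knot with $U=-kh$ lies within $CR^3/h=Ch^{3/2}$ of $-\sigma$.

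For each direction, list the distances from $I_0$ to the knots after $s_1$, and to the knots before $s_0$, truncating all distances at $R$. The two lists agree term by term up to $C\vartheta$. Sorting does not increase distances in the maximum norm, so the same is true after the two directions are merged. Thus

$$|\ell_j-\ell_{-j}|\le C\vartheta\qquad\text{for }|j|\le n:=\lfloor R/(2h)\rfloor.$$

For $|j|\le n-2$, (4.2) now gives $\theta_{1-j}=1-\theta_j+O(\vartheta/h)$. Subtract equation $1-j$ of (4.6) from equation $j$. The differences $\Delta_j=y_j-y_{1-j}$ satisfy

$$\theta_j\Delta_{j-1}+2\Delta_j+(1-\theta_j)\Delta_{j+1}=O(h\vartheta+h^2R)=O(h\vartheta).$$

Consequently $\max_{|j|\le k}|\Delta_j|\le\frac12\max_{|j|\le k+1}|\Delta_j|+Ch\vartheta$ for $k\le n-2$. Iteration gives $|\Delta_1|\le Ch\vartheta+C2^{-n}h^2$. Since $n\asymp h^{-1/6}$, this proves (4.7). ∎

### 4.3 The Upper Bound

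Let $q_0$ be the pixel function equal to $k_i$ on $\Omega_i$ and to $\Pi Q$ elsewhere.

**Lemma 4.4** The function $q_0$ satisfies **(A1)**. If $m=\|\psi\|_\infty\le t_0$, then

$$\Big|\int(q_0-Q)(f_\psi-f)\Big|\le Chm, \tag{4.8}$$

$$\Big|\int q_0(f_\psi-f)-\int\kappa\psi-\int\psi_0'\psi'\Big|\le C_0m^2, \tag{4.9}$$

where $C_0$ depends only on $E_0$ and $B$.

*Proof.* By Lemma 4.3, $q_0=q_1+\sum_{\rm short}c_i\chi_{\Omega_i}$, where $q_1$ is a pixel function, $|q_1-Q|\le Ch$, and $|c_i|\le Ch^{5/2}/\ell_i$. By (4.3),

$$\sum|c_i|/a_i\le C.$$

This gives **(A1)**. It also gives (4.8), because $|\Omega_i\cap(E_\psi\triangle E)|\le Chm$.

Define $V_t(q)=\int|q(X(s,t))-q(\gamma(s))|\,ds$. We show that $V_t(q_0)\le C|t|$.

For $q_1$ this is immediate when $|t|\ge h/B$. For smaller $|t|$, the integrand is $O(h)$. By **(B1)** it vanishes unless $\gamma(s)$ is within $|t|$ of a grid line that meets $\Gamma$. By positive curvature, for the line through $\gamma(s_i)$ these $s$ have measure at most $C|t|/\alpha_i$. Hence $V_t(q_1)\le C|t|$ by (4.1).

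For a short $I_i$, only parameters within $Ch$ of $I_i$ contribute to $V_t(\chi_{\Omega_i})$. There both components of $\gamma'$ have modulus at least $a_i/2$. Hence $V_t(\chi_{\Omega_i})\le C|t|/a_i$, and summation proves the bound for $q_0$.

Integrating in $t$ gives $\int q_0(f_\psi-f)=\int q_0(\gamma)\psi\,ds+O(m^2)$. Since $q_0(\gamma)=\kappa-\psi_0''$, this is (4.9). ∎

The term $C_0m^2$ can outweigh the quadratic part of the perimeter. We overcome it by modifying $q_0$ near finitely many vertices.

Let $v=X(s_v,t_v)$ be a vertex supplied by **(B3)**, so that $|t_v|\le B'h^2$. Let $S_v^+$ be the square of side $\lfloor h^{-1/2}\rfloor h$ with a corner at $v$, lying in the quadrant into which $\nu(s_v)$ points. Let $S_v^-$ be its reflection in $v$. Let $S_v^0$ be the union of the four pixels at $v$, and put $I_v=\{s:\gamma(s)\in S_v^0\}$. Then $|I_v|\asymp h$. With $(\nu_1,\nu_2)=\nu(s_v)$, define

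$$k_v=\frac1{2|\nu_1\nu_2|}\ge1,\qquad p_v=\chi_{S_v^-}-\chi_{S_v^+}-\frac{2k_vt_v}{|I_v|}\chi_{S_v^0}.$$

This is a bounded pixel function with $\|p_v\|_1\le Ch$. Its last coefficient is $O(h)$.

**Lemma 4.5** Let $\|\psi\|_{C^1}\le\varepsilon_0$, where $\varepsilon_0$ is small in terms of the arcs. Put $m=\|\psi\|_\infty$, $\varphi=\psi-\psi_0$ and $Y=m+\|\varphi'\|_2$. Then

$$-\int p_v(f_\psi-f)\ge-Ch^4-Ch^2m.$$

If also $m\le K_1h$, then, with $C$ depending on $K_1$,

$$-\int p_v(f_\psi-f)\ge\psi(s_v)^2-C\big(h^{1/2}Y^2+h^{5/2}Y+h^5\big).$$

*Proof.* The two large squares contribute $\mathcal B(E_\psi)-\mathcal B(E)$, where

$$\mathcal B(A)=|A\cap S_v^+|+|S_v^-\setminus A|\ge0.$$

Since the arc is oblique, $S_v^\pm$ lies in a cone $\pm(t-t_v)\ge c|s-s_v|$. Take $\varepsilon_0\le c/2$ and put $a=|\psi(s_v)-t_v|$. The sets measured by $\mathcal B(E_\psi)$ then lie in $|s-s_v|\le Ca$.

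In that range, $\partial E_\psi$ is within $C(a^{1/2}\|\psi'\|_2+a^2)$ of the line through $X(s_v,\psi(s_v))$ with normal $\nu(s_v)$. If $m\le K_1h$, this line cuts a triangle of area $k_va^2$ from one of the two squares. Hence

$$\mathcal B(E_\psi)=k_va^2+O(a^{3/2}\|\psi'\|_2+a^3),\qquad\mathcal B(E)=k_vt_v^2+O(h^6).$$

The first inequality of the lemma follows from $\mathcal B(E)\le Ch^4$ and $|S_v^0\cap(E_\psi\triangle E)|\le Chm$.

For the second, we have $V_t(\chi_{S_v^0})\le C|t|$ as in Lemma 4.4. The last term of $p_v$ therefore contributes $2k_vt_v\bar\psi+O(hm^2)$, where $\bar\psi$ is the mean of $\psi$ on $I_v$. The total is

$$k_v\psi(s_v)^2+2k_vt_v\big(\bar\psi-\psi(s_v)\big)+O\big(a^{3/2}\|\psi'\|_2+a^3+hm^2+h^6\big).$$

Now insert the bounds

$$|\bar\psi-\psi(s_v)|\le C(h^{1/2}Y+h^3),\qquad a^{3/2}\le C(h^{1/2}Y+h^3),\qquad\|\psi'\|_2\le Y+Ch^2.\qquad∎$$

**Theorem 4.1** Let $\Phi=I$ and $\varepsilon>0$. There are $h_0,\mu_0,C>0$, and for each $h\le h_0$ a set $\Theta_h\subset[0,1)^2$ of measure at least $1-\varepsilon$, with the following property. For $\tau\in\Theta_h$ and $0<\mu\le\mu_0$, every minimizer $u$ of $J_2$ satisfies

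$$W(u)+\|u-f\|_1\le Ch^{5/2}.$$

*Proof.* Choose $B$ so that **(B1-2)** fail with probability at most $\varepsilon/2$. This fixes $C_0$. Put $\Lambda=3(C_0+1)$ and $L_1=1/(8\Lambda)$. Choose finitely many oblique arcs such that every arc of length $L_1$ contains one of them. Then choose $B'$ so that **(B3)** fails with probability at most $\varepsilon/2$. Let $\Theta_h$ be the set on which **(B1-3)** hold.

Take one vertex $v$ for each arc and put $q=q_0+\Lambda\sum_vp_v$. This function satisfies **(A1)**.

By (4.4) and Lemma 4.3, $|M_i(\psi_0)|\le Ch^6/a_i$. Lemma 4.2 gives a set $\tilde E=E_{\psi_0+\zeta}$ with the same pixel values as $E$, where $|\zeta|\le Ch^3$ and $\|\zeta'\|_2^2\le Ch^6$. By (2.1) it satisfies **(A2)**. By (2.1) and (4.9),

$$G_q(\tilde E)-G_q(E)=G_{q_0}(\tilde E)-G_{q_0}(E)\le-\tfrac12\|\psi_0'\|_2^2+Ch^6. \tag{4.10}$$

We verify **(A3)** with $\delta=h^{5/2}$, in the notation of Lemma 4.5 and with $\varepsilon_0\le t_0$. The functions $b_j$ vanish in the collar, so $D(E_\psi)\le Cm^2$.

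Suppose first that $m\ge K_1h$. For a large fixed $K_1$, (2.2), (4.8) and the first part of Lemma 4.5 give

$$G_q(E_\psi)-G_q(E)\ge cm^2-Chm\ge\tfrac12cm^2.$$

Together with (4.10), this suffices.

Now let $m\le K_1h$. We have $m\psi'^2\le Ch(\varphi'^2+h^4)$ and $\psi'^4\le32\varepsilon_0^2\varphi'^2+Ch^8$. Hence (2.1) and (4.9) give

$$G_{q_0}(E_\psi)-G_{q_0}(E)\ge-\tfrac12\|\psi_0'\|_2^2+\tfrac14\|\varphi'\|_2^2-C_0m^2-Ch^5.$$

Every parameter $s$ is within $L_1$ of some $s_v$, so

$$m^2\le3\sum_v\psi(s_v)^2+3L_1\|\varphi'\|_2^2+Ch^6. \tag{4.11}$$

Multiply (4.11) by $C_0+1$ and combine it with the preceding inequality, (4.10) and Lemma 4.5. We obtain

$$G_q(E_\psi)-G_q(\tilde E)\ge m^2+\tfrac18\|\varphi'\|_2^2-C\big(h^{1/2}Y^2+h^{5/2}Y+h^5\big)\ge cY^2-Ch^5.$$

Proposition 2.1 completes the proof. ∎

### 4.4 The Lower Bound

We now construct a blurred disc that has the same pixel values as the disc and smaller variation.

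**Proposition 4.1** Let $E_0$ be a disc and assume **(B1-2)**. There is a function $\hat u$ with values in $\{0,\frac12,1\}$ such that

$$\Pi\hat u=\Pi f,\qquad TV_2(\hat u)\le P(E)-ch^5.$$

*Proof.* Let $0<\omega\le h^{5/2}$. Call $I_i$ *tiny* if $\ell_i\le h/8$. By (4.2), both neighbors of a tiny interval have length at least $7h/8$.

For each tiny $I_i$, let $\xi$ equal

$$\xi_i=-\beta_i\omega^2/\ell_i$$

within distance $h/8$ of $I_i$, and let it pass linearly to zero at distance $h/4$. Put $\xi=0$ elsewhere. The pieces have disjoint supports, and $|\xi_i|\le C\omega^2/d_i$. By (4.3),

$$|\xi|\le\min(\omega,Ch^3),\qquad\|\xi'\|_2^2\le C\omega^4h^{-5}.$$

We apply Lemma 4.2 to $\psi^\pm=\xi\pm\omega$. On a tiny interval, the choice of $\xi_i$ cancels the leading terms of (4.5). Using (4.1), we are left with

$$|M_i|\le C\xi_i^2/a_i+C\omega^3/a_i^3\le Ch^6/a_i.$$

On any other interval, (4.4) gives

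$$|M_i|\le Ch\omega^2\big(d_{i-1}^{-1}+d_i^{-1}+d_{i+1}^{-1}\big)\le Ch^3\ell_i.$$

The lemma and (4.3) thus provide $\zeta$ with $\|\zeta'\|_2^2\le C\omega^4h^{-5}+Ch^6$.

Put $\psi=\xi+\zeta$ and $\hat u=\frac12(f_{\psi+\omega}+f_{\psi-\omega})$. Then $\Pi\hat u=\Pi f$. In particular the total masses agree, which means that

$$\int\psi+\frac\kappa2\int(\omega^2+\psi^2)=0.$$

Since $\kappa L=2\pi$, (2.1) yields

$$TV_2(\hat u)-P(E)\le\kappa\int\psi+\|\psi'\|_2^2\le-\pi\kappa\omega^2+C\omega^4h^{-5}+Ch^6.$$

Take $\omega$ to be a small fixed multiple of $h^{5/2}$. ∎

By the isoperimetric inequality, no set compactly contained in $F$ has these pixel values and perimeter below $P(E)$. Thus the convex relaxation of the least perimeter problem for such sets has a strict gap on arbitrarily fine grids. This complements the sufficient condition for exactness in [9].

**Theorem 4.2** Let $\Phi=I$ and let $E_0$ be a disc. After decreasing $h_0$ and $\mu_0$ in Theorem 4.1, every minimizer $u$ considered there satisfies

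$$ch^{5/2}\le W(u)\le Ch^{5/2},\qquad\|u-f\|_1\ge ch^3.$$

*Proof.* Let $\rho=\|\Pi(u-f)\|_1$. Comparison with $\hat u$ gives

$$\rho/\mu+TV_2(u)\le P(E)-ch^5. \tag{4.12}$$

Since $\kappa$ is constant, $|Q-\kappa|\le Cd$ on $F$. Hence

$$TV_2(u)\ge\int Qu=P(E)+\int Q(u-f)\ge P(E)-CW(u)^2-\kappa\rho.$$

For $\mu\le1/\kappa$, the last two inequalities give $W(u)^2\ge ch^5$.

For the $L^1$ bound, note that $\psi_0=0$ for a disc. Take both vertices supplied by **(B3)** for each arc. With a large constant $\Lambda'$, put

$$q=q_0+\Lambda'\sum_{v\in E}\chi_{S_v^-}-\Lambda'\sum_{v\notin E}\chi_{S_v^+}.$$

We claim that, for $\|\psi\|_{C^1}\le\varepsilon_0$,

$$G_q(E_\psi)-G_q(E)\ge-C_2h^2|E_\psi\triangle E|. \tag{4.13}$$

The squares in the first sum lie inside $E$, and those in the second lie outside. Each therefore makes a nonnegative contribution to the left side of (4.13). For $m=\|\psi\|_\infty\ge K_1h$, the claim follows from (2.2) and (4.8).

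For $m\le K_1h$, discard these contributions and use (2.1), (4.9) and interpolation. The left side of (4.13) is then at least

$$\tfrac14\|\psi'\|_2^2-C_0m^2\ge-C\|\psi\|_1^2.$$

We obtain a second bound by keeping them. For an outer vertex, $E_\psi$ contains every point of $S_v^+$ within distance $\frac13(\psi(s_v)-t_v)_+$ of $v$. Thus $|E_\psi\cap S_v^+|\ge c\,\psi(s_v)_+^2-Ch^4$. The inner vertices control the negative parts in the same way. Inequality (4.11) remains valid with these one-sided values. For large $\Lambda'$, the left side of (4.13) is therefore at least $m^2-Ch^4$.

The second bound is nonnegative when $\|\psi\|_1$ exceeds a large multiple of $h^2$. The first bound proves (4.13) in the remaining case.

Normalize $q$ as in (2.3), with $\tilde E=E$. This does not change $q$ in the collar. Lemma 2.1(i), applied to $q-C_2h^2(1-2f)$, extends (4.13) to all near sets. On all other sets $G_q\ge0$, by Lemma 2.1(ii). If $\mu\|q\|_\infty\le1$, then (4.12) and the coarea formula give

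$$-ch^5\ge TV_2(u)-\int qu\ge-C_2h^2\int_{\mathcal N}|A_\lambda\triangle E|\,d\lambda,$$

with $A_\lambda$ and $\mathcal N$ as in Proposition 2.1. A near set is closer to $E$ than to $\emptyset$ or $F$. The last integral is thus at most $\int|A_\lambda\triangle\{f>\lambda\}|\,d\lambda=\|u-f\|_1$. ∎

## 5 Concluding Remarks

For smooth, positively curved shapes and exact data, these results answer the question raised in [10]. The piecewise constant scheme is at best first order. Enlarging its image space to all of $BV(F)$ does not exclude first order minimizers as long as $TV_1$ is kept. With $TV_2$ and the same interferometric data, every minimizer is second order accurate when $\mu$ is small. For direct observations and typical grid positions, the edge width is at most of order $h^{5/2}$, and the disc shows that this exponent is optimal.

Several questions remain open. Our sharp statement concerns $W$; in $L^1$ we have only placed the exponent for a disc between $5/2$ and $3$. We have not proved that Theorem 3.1 is sharp, or that the lower bound holds for shapes other than discs. Proposition 3.1 concerns some minimizer of $J_1$, and other minimizers may be more accurate.
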